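# Injectivity of Third-Order Binders in Hybrid, and Its Failure at Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid represents variable binding by an operator LAM defined on a full function space. Martin and Felty show that LAM $F$ = LAM $G$ implies $F=G$ as soon as one of the two functions is syntactic. Their operator is of second order: it binds a variable that ranges over terms. We prove this injectivity property simultaneously for binders of all types of order at most three, which may bind variables that range over functions. We also prove adequacy and characterize the syntactic functions. The construction is set-theoretic, and it replaces Hybrid's error constant by a unary constructor. We then show that order three is optimal. On a set with at least two elements and an injective pairing, no binder of order four or more has the property, provided that all λ-definable functions count as syntactic. If Hybrid's inversion rule for application is also required, a single error value is impossible already at order three.

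## 1 Introduction

In higher-order abstract syntax (HOAS), the body of a binding construct is a function of the meta-logic. Hybrid [2, 6] provides HOAS inside classical higher-order logic, where function types contain many elements that represent no syntax. Write $o$ for its type of terms. By Cantor's theorem, the binder $\mathsf{LAM}:(o\to o)\to o$ is not injective, so Hybrid singles out the syntactic functions by a predicate $\mathsf{abstr}$.

The original system proved injectivity when both functions satisfy $\mathsf{abstr}$. The main theorem of Martin and Felty [11], which goes back to their work with Momigliano [12], needs only one such premise:
$$\mathsf{LAM}\,F=\mathsf{LAM}\,G\ \wedge\ (\mathsf{abstr}\,F\vee\mathsf{abstr}\,G)\ \Longrightarrow\ F=G .$$
We call this *one-premise injectivity*. It allows an $\mathsf{abstr}$ condition to be carried across an equation. It is obtained by sending every non-syntactic function to an error constant.

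Some encodings use binders of higher order. Abel's representation of the λμ-calculus [1], for example, has a constant whose untyped form is $((o\to o)\to o)\to o$. For such a binder the same recipe is circular. A syntactic argument may contain the binder itself, applied to an expression with a bound function variable. To recognize that argument exactly, one must know its values on all functions, including the non-syntactic ones. These values depend on further tests of the same kind, which need not concern smaller terms.

This paper determines the orders at which the circle can be broken. To our knowledge, one-premise injectivity was previously known only at second order.

Section 2 describes the interface. Sections 3–5 construct the binders in stages and compute the exact stage at which each syntactic function appears. Section 6 proves adequacy and one-premise injectivity through order three (Theorem 15). Section 7 extends the characterization of $\mathsf{abstr}$ from [11]. Section 8 proves the two impossibility results (Theorems 19 and 20), and Section 9 discusses related work.

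We work in set theory with choice, with the standard interpretation of function types. The proofs have not been mechanized.

## 2 An Abstract View of Third-Order Hybrid

Types are built from $o$ by $\to$. The *ground* type $o$ has order $0$, and $\sigma_1\to\dots\to\sigma_m\to o$ has order $1+\max_i\operatorname{ord}\sigma_i$. A *variable type* has order at most 1, so it is $o^k\to o$ for some *arity* $k\ge0$. A *body type* has order 1 or 2. Thus the binders of orders two and three have the types $\sigma\to o$ with $\sigma$ a body type.

The signature consists of:

- an infinite set of *atoms* of type $o$, corresponding to Hybrid's $\mathsf{CON}\,a$ and $\mathsf{VAR}\,n$;
- application $@:o\to o\to o$, written infix and associated to the left;
- an error constructor $\mathsf{ERR}:o\to o$;
- a binder $\mathsf{LAM}_\sigma:\sigma\to o$ for every body type $\sigma$.

*Terms* are simply typed λ-terms over this signature modulo αβη, identified with their long normal forms. Let $E$ be the set of closed terms of type $o$. Its cardinality $\kappa$ is that of the set of atoms. Put $E_o=E$, and let $E_{\sigma\to\tau}$ be the set of all functions from $E_\sigma$ to $E_\tau$.

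An *interpretation* $L$ gives a function $L_\sigma:E_\sigma\to E$ for each body type. We regard the sets $E_\sigma$ as disjoint and usually omit type subscripts. The denotation $[\![M]\!]^L\rho$ of a term in a finite environment $\rho$ is the usual one. The constant $\mathsf{LAM}_\sigma$ denotes $L_\sigma$, and the other constants denote the corresponding constructors of $E$. We define
$$\mathsf{abstr}\,F\iff F=[\![P]\!]^L\text{ for some closed term }P .$$

We will construct an interpretation with three properties.

**(I1) Adequacy.** $[\![t]\!]=t$ for all $t\in E$, and $P\mapsto[\![P]\!]$ is injective on the closed terms of each type.

**(I2) Recognition.** $L_\sigma[\![P]\!]=\mathsf{LAM}_\sigma P$ for closed $P$. If $\mathsf{abstr}\,F$ fails, then $L_\sigma F=\mathsf{ERR}\,t$ for some $t$.

**(I3) Injectivity.** For every body type $\sigma$ and all $F,G\in E_\sigma$,
$$L_\sigma F=L_\sigma G\ \wedge\ (\mathsf{abstr}\,F\vee\mathsf{abstr}\,G)\ \Longrightarrow\ F=G .$$

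The conclusion of (I3) is equality on all arguments, syntactic or not. For $\sigma=o\to o$, (I3) is the property proved in [11]. Here, however, the error value depends on $F$, for that binder as well as the others.

An arbitrary object-language constant of order at most three can be encoded as $\lambda\vec F.\ a\mathbin@LF_1\mathbin@\dots\mathbin@LF_n$, where $a$ is an atom and $L$ is omitted on ground arguments. It inherits (I3) in each argument.

## 3 Probes and lifted syntax

We first need arguments on which a term can be read back. We use the reflection and reification maps of normalization by evaluation, due to Berger and Schwichtenberg [3].

**Definition 1.** For $\tau=\sigma_1\to\dots\to\sigma_m\to o$, define terms ${\uparrow}_\tau:o\to\tau$ and ${\downarrow}_\tau:\tau\to o$ by
$${\uparrow}t=\lambda\vec y.\ t\mathbin@{\downarrow}y_1\mathbin@\dots\mathbin@{\downarrow}y_m,\qquad
{\downarrow}F=\mathsf{LAM}\,w_1.\dots\mathsf{LAM}\,w_m.\ F({\uparrow}w_1)\dots({\uparrow}w_m),$$
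where the $w_i$ are ground variables.

At type $o$ both maps are the identity. At a variable type, ${\uparrow}t=\lambda\vec y.\ t\mathbin@y_1\mathbin@\dots\mathbin@y_k$. We call this a *probe*, and for $t\in E$ we use the same notation for the corresponding function on $E$. A probe uses each of its arguments exactly once.

**Lemma 2 (Separation).** Let $\theta$ replace finitely many variables $y$ by ${\uparrow}w_y$, where the $w_y$ are distinct ground variables or atoms. Then $N\mapsto N\theta$ is injective on the terms of type $o$ containing no $w_y$. In particular, $P\mapsto{\downarrow}P$ is injective on the closed terms of each type.

*Proof.* Let $m_y$ be the number of arguments of $y$. By induction on $N$, if $N\theta=w_y\mathbin@s_1\mathbin@\dots\mathbin@s_n$, then $n\ge m_y$, with equality exactly when $N$ has head $y$. Every other head is unchanged by $\theta$. So $N\theta$ determines the head of $N$.

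An argument $\lambda\vec x.N'$ of an unchanged head becomes $\lambda\vec x.N'\theta$. An argument of a replaced head becomes $\mathsf{LAM}\,\vec w.\,N'\theta'$, where $\theta'$ also replaces $\vec x$ by ${\uparrow}\vec w$. In either case $N'$ is determined, by induction. ∎

We say that $\Phi\in E_\sigma$, for a body type $\sigma$, *matches* the closed term $P$ if
$$\Phi({\uparrow}t_1)\dots({\uparrow}t_m)=P({\uparrow}t_1)\dots({\uparrow}t_m)\quad\text{for all }\vec t\in E^m .$$
The right side is a closed term, so this notion does not depend on $L$. By Lemma 2, $\Phi$ matches at most one term.

Next we move out of each binder the subterms that do not depend on its bound variables. This is a variant of Hughes's extraction of maximal free expressions [9].

**Definition 3.** *Lifted terms* and *operators* are given by
$$T::=\varphi(T_1,\dots,T_k),\qquad \varphi::=x\mid @\mid\mathsf{ERR}\mid[\vec z;\vec y.\,T],$$
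where $k$ is the arity of $\varphi$ and all variables have variable types. The *block* $[\vec z;\vec y.\,T]$ stands for $\lambda\vec z.\,\mathsf{LAM}(\lambda\vec y.\,T)$. Here $\vec y$ is nonempty, the $z_i$ are ground, and the arity is the length of $\vec z$.

The *surface subterms* of $\varphi(\vec T)$ are the term itself and the surface subterms of the $T_i$. Every block must satisfy two conditions:

- **(B1)** Each $z_i$ occurs exactly once in $T$.
- **(B2)** Every surface subterm of $T$, other than the $z_i$, has a free variable among $\vec y$.

Bound variables are kept distinct from one another and from all other variables under discussion. A block is *open* if it has a free variable, and *closed* otherwise.

By (B2) and induction, **no block has a free ground variable**. In particular, each $z_i$ is a surface subterm of $T$. By (B1), normalizing a lifted term neither copies nor erases arguments. Its normal form therefore has one $\mathsf{LAM}$ for each occurrence of a block.

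**Lemma 4 (Lifting).** Every atom-free term of type $o$ whose free variables have variable types equals a lifted term with the same free variables.

*Proof.* Use induction on the normal form. For $\mathsf{LAM}(\lambda\vec y.T)$, first lift $T$. Let $U_1,\dots,U_k$ be the maximal occurrences of surface subterms with no free variable among $\vec y$. Replace them by distinct new variables $\vec z$, obtaining $T'$. Then $[\vec z;\vec y.\,T'](\vec U)$ is as required. The other cases are immediate. ∎

**Definition 5.** The *value* $\|T\|^L\rho$ is computed like the denotation, except that a closed block $\beta$ acts by substitution: it sends $\vec t$ to the closed term $\beta\,\vec t$. For a nonempty list $Y$ of distinct variables of variable types, put
$$\|Y.\,T\|^L\rho=\lambda\vec b.\ \|T\|^L\rho[Y:=\vec b].$$
Thus an open block $[\vec z;\vec y.\,T]$ sends $\vec t$ to $L\Phi$, where $\Phi=\|\vec y.\,T\|^L\rho[\vec z:=\vec t\,]$. We refer to $\Phi$ as a *call* of the block under $\rho$.

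The *rank* of a lifted term and the *height* of a block are defined recursively, with $\max\emptyset=0$:
$$\operatorname{rk}_Y(T)=\max\{1+h(\beta):\beta\text{ is a block at any depth in }T\text{ with a free variable in }Y\},$$
$$h([\vec z;\vec y.\,T])=\operatorname{rk}_{\vec y}(T).$$

## 4 Definition of “LAM”

We define $L$ on an increasing sequence of sets $A_0,A_1,\dots$, treating the syntactic functions of rank $d$ at stage $d$. The danger is that such a function might already have received an error value at an earlier stage. To prevent this, we place information in the error values that no function of the earlier stages can reproduce.

Fix a set $J$ of cardinality $\kappa$ and pairwise distinct atoms
$$\star,\qquad p_j,\qquad q_{c,j,i},\qquad f_{c,d}\qquad(j\in J,\ i\in\{0,1\},\ c,d\in\mathbb N).$$
These atoms remain available for use in terms. The atoms $q_{c,j,i}$ and $f_{c,d}$ with a given $c$ form *channel* $c$.

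Let $\operatorname{supp}t$ be the set of atoms other than $\star$ that occur in $t$, and let $\operatorname{supp}\vec t=\bigcup_i\operatorname{supp}t_i$. For each finite set $S$ of atoms other than $\star$, fix $\operatorname{pack}S\in E$ with support $S$. For $\Phi$ of body type, write $\Phi\langle t\rangle=\Phi({\uparrow}t)\dots({\uparrow}t)$.

**Definition 6.** A *key* is a function $r:J\to\{0,1\}$. At each positive arity, let
$$G_{c,r}(\vec t\,)=\operatorname{pack}\bigl(\operatorname{supp}\vec t\ \cup\ \{q_{c,j,r(j)}:p_j\in\operatorname{supp}\vec t\,\}\bigr).$$
We say that $\Phi$ *carries $r$ on $c$* if $q_{c,j,r(j)}\in\operatorname{supp}\Phi\langle p_j\rangle$ for every $j\in J$.

A function carries keys on only finitely many channels, because $\operatorname{supp}\Phi\langle p_j\rangle$ is finite for any one $j$.

**Definition 7.** Put $A_{-1}=\emptyset$. Suppose that $L$ has been defined on $A_{d-1}$, and let $L^d$ extend it by the value $\star$ elsewhere. Stage $d$ has three steps.

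1. Let $B_d$ consist of all $[\![M]\!]^{L^d}\rho$, where $M$ has a body type, its free variables have variable types, and $\rho$ is arbitrary. Put $A_d=A_{d-1}\cup B_d$. Let $S_d$ consist of all $\|Y.\,T\|^{L^d}\rho$ such that $\operatorname{rk}_Y(T)\le d$ and the free variables of $T$ outside $Y$ are ground.

2. Choose a set $X_d$ of keys different from every set
$$\{r: f_{c,d}\in\operatorname{supp}\Phi({\uparrow}\star,\dots,G_{c,r},\dots,{\uparrow}\star)\}.\tag{1}$$
Here $\Phi\in A_d$, $c\in\mathbb N$, and $G_{c,r}$ occupies any one argument position of positive arity.

3. For $\Phi\in A_d\setminus A_{d-1}$, define the finite set of *flags*
$$\operatorname{Fl}\Phi=\{f_{c,e}: e\le d\text{ and }\Phi\text{ carries on }c\text{ a key in }X_e\}.$$
If $\Phi\in S_d$ and $\Phi$ matches a term $P$, put $L\Phi=\mathsf{LAM}\,P$. Otherwise put
$$L\Phi=\mathsf{ERR}\bigl(\Phi\langle\star\rangle\mathbin@\Phi\langle\Phi\langle\star\rangle\rangle\mathbin@\operatorname{pack}\operatorname{Fl}\Phi\bigr).\tag{2}$$

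For $\Phi$ outside all the $A_d$, use (2) with $\operatorname{Fl}\Phi=\emptyset$.

The choice in step 2 is possible by counting. There are $\kappa$ terms, and a variable type has at most $2^\kappa$ elements. Hence $|A_d|\le2^\kappa$, whereas there are $2^{2^\kappa}$ sets of keys. From now on, an omitted superscript means this interpretation $L$.

**Lemma 8 (Support).** For every $\Phi$ of body type,
$$\operatorname{supp}L\Phi=\operatorname{supp}\Phi\langle\star\rangle\ \cup\ \operatorname{supp}\Phi\langle\Phi\langle\star\rangle\rangle\ \cup\ \operatorname{Fl}\Phi .$$

*Proof.* This is clear in case (2). If $\Phi$ matches $P$, then
$$\operatorname{supp}P\subseteq\operatorname{supp}\Phi\langle t\rangle\subseteq\operatorname{supp}P\cup\operatorname{supp}t,$$
since probes erase nothing. So the first two sets on the right of the claimed equation both equal $\operatorname{supp}P$. As $\operatorname{supp}P$ is finite and $J$ is infinite, $\Phi$ carries no key, and $\operatorname{Fl}\Phi=\emptyset$. ∎

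## 5 Rank and stage

We now compare the rank of a term with the stage at which its value appears. The upper bound holds in every environment.

**Lemma 9 (Upper bound).** Suppose that $\operatorname{rk}_Y(T)\le d$.

(a) $\|Y.\,T\|\rho\in B_d$ for every $\rho$.

(b) If the free variables of $T$ outside $Y$ are ground, then $\|T\|^L\rho=\|T\|^{L^d}\rho$ for every $\rho$.

*Proof.* We use induction on the size of $T=\varphi(\vec T)$, for all $Y$ and $d$.

For (a), we find a term $M$ and an extension $\rho'$ of $\rho$ to new variables of variable types such that
$$\|T\|\rho[Y:=\vec b]=[\![M]\!]^{L^d}\rho'[Y:=\vec b]\quad\text{for all }\vec b.$$
The induction hypothesis gives such terms $\vec M$ for $\vec T$. If $\varphi\in Y$, take $\varphi\,\vec M$. If $\varphi$ has no free variable in $Y$, its value is a function $E^k\to E$ independent of $\vec b$. Assign that function to a new variable $g$ and take $g\,\vec M$.

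In the remaining case, $\varphi=[\vec z;\vec y.\,T']$ is open and $h(\varphi)<d$. By the induction hypothesis for $T'$ and $\vec y$, all calls of $\varphi$ lie in $B_{h(\varphi)}\subseteq A_{d-1}$, where $L$ and $L^d$ agree. Put $Y'=Y,\vec z,\vec y$. Then $\operatorname{rk}_{Y'}(T')\le d$, because $\operatorname{rk}_Y(T')\le d$, $\operatorname{rk}_{\vec y}(T')<d$, and no $z_i$ is free in a block. Let $M'$ be the term obtained for $T'$ and $Y'$, and take $(\lambda\vec z.\,\mathsf{LAM}(\lambda\vec y.M'))\,\vec M$.

For (b), only an open block $\varphi$ needs attention. Its free variables are not ground, so they lie in $Y$, and we are in the last case above. By (b) for $T'$ and $Y'$, its calls under $L$ and under $L^d$ coincide. They lie in $A_{d-1}$, so the results coincide too. ∎

In particular, every call belongs to some $A_d$.

For the lower bound we follow atoms through an evaluation. Let $G$ be an element of a variable type, possibly of arity zero.

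- $G$ is *transparent* if $\operatorname{supp}\vec t\subseteq\operatorname{supp}G(\vec t\,)$ for all $\vec t$.
- $G$ is *$v$-marked* if $v\in\operatorname{supp}G(\vec t\,)$ for all $\vec t$.
- $\operatorname{new}G=\bigcup_{\vec t}\,\bigl(\operatorname{supp}G(\vec t\,)\setminus\operatorname{supp}\vec t\,\bigr)$.
- $G$ is *tame* if it is transparent and $\operatorname{new}G$ meets only finitely many channels.

An environment is transparent or tame if all its values are. A variable is $v$-marked if its value is. Ground elements, probes and the functions $G_{c,r}$ are tame. The probe ${\uparrow}t$ is $v$-marked for each $v\in\operatorname{supp}t$.

**Lemma 10 (Visibility).** Let $\rho$ be transparent.

(a) The value of every operator under $\rho$ is transparent. Hence $\operatorname{supp}\|U\|\rho\subseteq\operatorname{supp}\|T\|\rho$ whenever $U$ is a surface subterm of $T$.

(b) If some free variable of $T$ is $v$-marked, then $v\in\operatorname{supp}\|T\|\rho$.

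*Proof.* (a) Use induction on the operator. Variables, $@$ and $\mathsf{ERR}$ are immediate, and closed blocks are transparent by (B1). For an open block $[\vec z;\vec y.\,T']$ with call $\Phi$ at $\vec t$, we have
$$\Phi\langle\star\rangle=\|T'\|\rho[\vec z:=\vec t,\ \vec y:={\uparrow}\star].$$
The $z_i$ are surface subterms of $T'$. By the induction hypothesis and Lemma 8, $\operatorname{supp}\vec t\subseteq\operatorname{supp}\Phi\langle\star\rangle\subseteq\operatorname{supp}L\Phi$.

(b) Use induction on $T=\varphi(\vec T)$. If the marked variable is $\varphi$, we are done. If it is free in some $T_i$, use the induction hypothesis and (a). If it is free in the block $\varphi$, the induction hypothesis for the body gives $v\in\operatorname{supp}\Phi\langle\star\rangle$ for the call $\Phi$, and Lemma 8 applies. ∎

**Lemma 11 (Propagation of keys).** Let $\rho$ be transparent, let $\rho(x)=G_{c,r}$, and let $x$ be free in the operator $\varphi$.

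(a) If $\varphi$ is a block, $\Phi$ is one of its calls under $\rho$, and $p_j\in\operatorname{supp}t$, then $q_{c,j,r(j)}\in\operatorname{supp}\Phi\langle t\rangle$. In particular, $\Phi$ carries $r$ on $c$.

(b) If some free variable of $\varphi(\vec T)$ is $p_j$-marked, then $q_{c,j,r(j)}\in\operatorname{supp}\|\varphi(\vec T)\|\rho$.

*Proof.* We prove both parts by induction on the size of $\varphi$.

(a) Let $\varphi=[\vec z;\vec y.\,T']$. The body has a surface subterm $\psi(\vec U)$ with $x$ free in $\psi$. By (B2), some $y_i$ is free in that subterm. In the environment that computes $\Phi\langle t\rangle$, this $y_i$ has value ${\uparrow}t$ and so is $p_j$-marked. Apply (b) to $\psi$, followed by Lemma 10(a).

(b) Suppose first that $\varphi=x$. Since $G_{c,r}(\star,\dots,\star)$ has empty support, $x$ is not marked. The marked variable is therefore free in some $T_i$. Lemma 10(b) and the definition of $G_{c,r}$ give the result.

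Now let $\varphi$ be a block, with call $\Phi$ at the values of $\vec T$. Either the marked variable is free in the body, or it is free in some $T_i$. In the second case $z_i$ is $p_j$-marked in the call, by Lemma 10(b). Either way, Lemma 10(b) gives $p_j\in\operatorname{supp}\Phi\langle\star\rangle$. Apply (a) with $t=\Phi\langle\star\rangle$, followed by Lemma 8. ∎

**Lemma 12 (No false flags).** Let $r\notin X_d$ and $V=\{f_{c,d}\}\cup\{q_{c,j,1-r(j)}:j\in J\}$. If $\operatorname{new}\rho(x)$ is disjoint from $V$ for every $x$, then so is $\operatorname{supp}\|T\|\rho$.

*Proof.* Use induction on $T=\varphi(\vec T)$. The values of $\vec T$ avoid $V$. This settles the case of a variable. It also settles $@$, $\mathsf{ERR}$ and closed blocks, which introduce no atoms.

Let $\varphi$ be an open block with call $\Phi$. By the induction hypothesis for its body, $\Phi\langle t\rangle$ avoids $V$ whenever $t$ does. This applies to $t=\star$, then to $t=\Phi\langle\star\rangle$, and also to each $t=p_j$. The last case shows that $\Phi$ carries no key other than $r$ on $c$. Hence $f_{c,d}\notin\operatorname{Fl}\Phi$, and Lemma 8 completes the proof. ∎

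**Lemma 13 (Lower bound).** If $\rho$ is tame and $\operatorname{rk}_Y(T)>d\ge-1$, then $\|Y.\,T\|\rho\notin A_d$.

*Proof.* Use induction on $d$. The case $d=-1$ is trivial. For $d\ge0$, there is a block $\beta$ in $T$ with $h(\beta)\ge d$ and a free variable $x\in Y$. This variable has positive arity.

Choose a channel $c$ that meets no $\operatorname{new}\rho(w)$. Let $\rho_r$ be $\rho$ with $x$ set to $G_{c,r}$ and the other variables of $Y$ set to ${\uparrow}\star$. We claim that
$$f_{c,d}\in\operatorname{supp}\|T\|\rho_r\iff r\in X_d .\tag{3}$$
This suffices, for if $\|Y.\,T\|\rho$ were in $A_d$, then $X_d$ would be one of the sets (1).

If $r\notin X_d$, apply Lemma 12. Suppose that $r\in X_d$. Let $\beta_1,\dots,\beta_n=\beta$ be the chain of nested blocks leading from the surface of $T$ to $\beta$. Each has $x$ free, so each is open.

Starting with $\rho^1=\rho_r$, let $\vec t_i$ be the values under $\rho^i$ of the arguments of $\beta_i$, and let $\Phi_i$ be the resulting call. Obtain $\rho^{i+1}$ from $\rho^i$ by setting the variables $\vec z$ of $\beta_i$ to $\vec t_i$ and its variables $\vec y$ to ${\uparrow}\star$. All these environments are tame. Lemmas 8 and 10(a) give
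$$\operatorname{supp}L\Phi_{i+1}\subseteq\operatorname{supp}\Phi_i\langle\star\rangle\subseteq\operatorname{supp}L\Phi_i,\qquad
\operatorname{supp}L\Phi_1\subseteq\operatorname{supp}\|T\|\rho_r .$$

By Lemma 11, $\Phi_n$ carries $r$ on $c$. Since $h(\beta)>d-1$, the induction hypothesis applied to the body of $\beta$ gives $\Phi_n\notin A_{d-1}$. By Lemma 9, $\Phi_n$ belongs to some $A_e$. It is therefore treated at a stage $e\ge d$, so $f_{c,d}\in\operatorname{Fl}\Phi_n\subseteq\operatorname{supp}L\Phi_n$. This proves (3). ∎

## 6 Injectivity of “LAM”

The two bounds ensure that no syntactic function receives an error value. We use this to show that denotation agrees with substitution. When $\rho$ assigns closed terms to ground variables, write $T[\rho]$ for the result of substituting them.

**Lemma 14 (Substitution).** If $T$ is an atom-free term of type $o$ whose free variables are ground, then $[\![T]\!]\rho=T[\rho]$.

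*Proof.* Use induction on the number $n$ of occurrences of $\mathsf{LAM}$ in $T$, and then on the size of $T$. The only case that is not immediate is $T=\mathsf{LAM}(\lambda\vec y.T_0)$. Restrict $\rho$ to the free variables of $T$, so that it is tame. Put
$$\Phi=[\![\lambda\vec y.T_0]\!]\rho,\qquad P=(\lambda\vec y.T_0)[\rho].$$
We must show that $L\Phi=\mathsf{LAM}\,P$.

For new ground variables $\vec w$, the term $T_0[{\uparrow}\vec w/\vec y]$ has only ground free variables and $n-1$ occurrences of $\mathsf{LAM}$. The induction hypothesis for it says that $\Phi$ matches $P$.

Let $U$ be a lifted form of $T_0$. Each closed block of $U$, applied to ground variables, is a term with fewer than $n$ occurrences of $\mathsf{LAM}$. By the induction hypothesis, the denotation of that block acts by substitution. Thus $\Phi=\|\vec y.\,U\|\rho$.

Put $d=\operatorname{rk}_{\vec y}(U)$. Lemma 9 gives $\Phi\in B_d\cap S_d$, and Lemma 13 gives $\Phi\notin A_{d-1}$. By Definition 7, $L\Phi=\mathsf{LAM}\,P$. ∎

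**Theorem 15 (Injectivity of LAM through third order).** For every infinite set of atoms, the interpretation of Definition 7 satisfies (I1), (I2) and (I3). In particular, one-premise injectivity holds simultaneously for all the binders $\mathsf{LAM}_\sigma$ of orders two and three.

*Proof.* Given $t\in E$, replace its atoms by variables and apply Lemma 14. This gives $[\![t]\!]=t$. If $[\![P]\!]=[\![Q]\!]$ for closed terms of any one type, then
$${\downarrow}P=[\![{\downarrow}P]\!]=[\![{\downarrow}Q]\!]={\downarrow}Q,$$
and $P=Q$ by Lemma 2. This proves (I1).

It follows that $L[\![P]\!]=[\![\mathsf{LAM}\,P]\!]=\mathsf{LAM}\,P$. Conversely, suppose that $L\Phi$ does not have head $\mathsf{ERR}$. Then $\Phi\in S_d$ for some $d$. By Lemma 9(b), $\Phi=\|Y.\,T\|^L\rho$, where the free variables of $T$ outside $Y$ are ground. By Lemma 14, the value and the denotation of every closed block agree. Hence
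$$\Phi=[\![\lambda Y.T]\!]\rho=[\![(\lambda Y.T)[\rho]]\!],$$
where the second equation uses $[\![t]\!]=t$. So $\mathsf{abstr}\,\Phi$ holds, which proves (I2).

For (I3), suppose that $F=[\![P]\!]$ and $LF=LG$. Then $LG=\mathsf{LAM}\,P$, so (I2) gives $G=[\![Q]\!]$ for some closed $Q$. Now $\mathsf{LAM}\,Q=\mathsf{LAM}\,P$ as terms. Thus $Q=P$ and $G=F$. ∎

The proof of (I1) also gives the weaker form of injectivity at all orders.

**Corollary 16.** For every type $\tau$, the function $[\![{\downarrow}_\tau]\!]:E_\tau\to E$ is injective on the elements satisfying $\mathsf{abstr}$.

## 7 Characterizing “abstr”

As in [11], $\mathsf{abstr}$ can be described without mentioning the implementation.

**Lemma 17.** On the types of order at most two, $\mathsf{abstr}$ is the least family of predicates closed under the rule
$$\mathsf{abstr}\,W_1\wedge\dots\wedge\mathsf{abstr}\,W_k\ \Longrightarrow\ \mathsf{abstr}\bigl(\lambda\vec x.\ h\,(W_1\vec x)\dots(W_k\vec x)\bigr).$$
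Here the $x_i$ have variable types, the body has type $o$, and $h$ is an atom, $@$, $\mathsf{ERR}$, some $L_\sigma$, or one of the $x_i$.

*Proof.* The rule preserves denotability by closed terms. Conversely, a closed normal form $\lambda\vec x.\,h\,\vec N$ arises by the rule from the terms $\lambda\vec x.N_i$. These again have types of order at most two, and they have fewer occurrences of heads. ∎

Leastness is an induction principle in which bound variables are never replaced by names. The compositional rules of [11] also extend.

**Lemma 18.** Let $\sigma$ be a body type, let $F,G\in E_\sigma$, and let $W\in E_{o\to\sigma}$.

(a) $\mathsf{abstr}(\lambda\vec x.\,F\vec x\mathbin@G\vec x)$ holds if and only if $\mathsf{abstr}\,F$ and $\mathsf{abstr}\,G$ hold.

(b) If $\mathsf{abstr}(Wt)$ holds for every $t\in E$, the following are equivalent:

1. $\mathsf{abstr}\,W$;
2. $\mathsf{abstr}(\lambda t.\,L(Wt))$;
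3. $\mathsf{abstr}(\lambda t.\,Wt\,\vec b)$ for every full list $\vec b$ of arguments satisfying $\mathsf{abstr}$.

*Proof.* (a) Suppose that the function is $[\![\lambda\vec x.R]\!]$. Evaluating it at constant arguments with value $\star$ shows that $R=R_1\mathbin@R_2$. Injectivity of $@$ then gives $F=[\![\lambda\vec x.R_1]\!]$ and $G=[\![\lambda\vec x.R_2]\!]$. The converse is immediate.

(b) Clearly 1 implies 2 and 3. Suppose that the function in 2 is $[\![\lambda x.R]\!]$. Evaluating at $\star$ shows that $R=\mathsf{LAM}_\sigma R'$. By (I3), $Wt=[\![R'[t/x]]\!]$ for all $t$, so $W=[\![\lambda x.R']\!]$.

Now assume 3, and write $Wt=[\![P_t]\!]$. Choose an atom $u$, and an atom $u'\ne u$ not occurring in $P_u$. Choose distinct atoms $\vec v$ that differ from $u,u'$ and occur in neither $P_u$ nor $P_{u'}$. By 3, there is a term $R$ with $R[t/x]=P_t({\uparrow}\vec v)$ for all $t$. Taking $t=u$ shows that $u'$ does not occur in $R$.

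Let $Q$ be $P_{u'}$ with $u'$ replaced by $x$. Then $Q[u'/x]=P_{u'}$ and $R=Q({\uparrow}\vec v)$. Lemma 2 now gives $Q[u/x]=P_u$.

For closed terms $\vec b$, the maps $t\mapsto P_t\,\vec b$ and $t\mapsto Q[t/x]\,\vec b$ both have the form $t\mapsto N[t/x]$, and they agree at $u$ and $u'$. Those two values determine $N$, since $x$ occurs exactly where they differ. So the maps are equal. By Lemma 2, $P_t=Q[t/x]$ for all $t$, and $W=[\![\lambda x.Q]\!]$. ∎

For $\sigma=o\to o$, part (b) gives the componentwise criterion and the rule `abstr_LAM` of [11].

## 8 Limits of the interface

The results of this section do not depend on any implementation. Let $E$ now be any set with distinct elements $0,1$ and an injective pairing $\langle-,-\rangle:E\times E\to E$. Longer tuples associate to the right, and the $E_\sigma$ are again full function spaces.

Given $L:E_\tau\to E$, call an element *definable* if it is denoted by a closed simply typed λ-term over $0$, $1$, the pairing and $L$. Write $\mathbf 0=o$, $\mathbf 1=o\to o$, $\mathbf 2=\mathbf 1\to o$ and $\mathbf 3=\mathbf 2\to o$.

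Both proofs are diagonal arguments in the tradition of Russell and Tarski. They use one-premise injectivity to express, by an equation in $E$, that a function fixes the range of a definable functional.

**Theorem 19 (Failure from fourth order on).** Let $\tau$ have order at least three, and let $L:E_\tau\to E$ be any function. Then there are $F\ne F'$ in $E_\tau$ such that $F$ is definable and $LF=LF'$.

*Proof.* Suppose not.

If $\operatorname{ord}\sigma\ge n$, where $n\le3$, there are definable maps $i:\mathbf n\to\sigma$ and $j:\sigma\to\mathbf n$ with $j\circ i=\mathrm{id}$. For $n=0$, use constant functions and evaluation at constantly zero arguments. For the inductive step, choose an argument type $\sigma_k$ of $\sigma$ of order at least $n-1$, with maps $i',j'$. Put $i\Phi=\lambda\vec y.\,\Phi(j'y_k)$. Let $jFa$ apply $F$ to $i'a$ in position $k$ and to constantly zero arguments elsewhere.

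Composing $L$ with these embeddings gives definable maps $L_2:E_{\mathbf2}\to E$ and $L_3:E_{\mathbf3}\to E$. Each satisfies
$$L_nF=L_nF'\ \wedge\ F\text{ definable}\ \Longrightarrow\ F=F'.\tag{4}$$

For $\Psi\in E_{\mathbf2}$, put
$$\Psi^0=\lambda G.\,\Psi(\lambda x.\langle0,Gx\rangle),\qquad \Psi^1=\lambda z.\,\Psi(\lambda x.\langle1,z\rangle).$$
The arguments of $\Psi$ used here are pairwise distinct. Hence every pair in $E_{\mathbf2}\times E_{\mathbf1}$ has the form $(\Psi^0,\Psi^1)$.

Let $u=\langle0,0\rangle$, and define
$$\begin{aligned}
e(\Phi)&=\langle1,\ L_2\Phi,\ \Phi\,\mathrm{id},\ u\rangle,\\
K(\Psi)&=\langle1,\ L_2\Psi^0,\ \Psi^0\Psi^1,\ \Psi^1(e(\Psi^0))\rangle,\\
P(G)&=L_3(G\circ K).
\end{aligned}$$
Both $K\in E_{\mathbf3}$ and $P\in E_{\mathbf2}$ are definable. Put $e_0=e(P)$, and note that $e_0\ne u$.

By (4) at $P$, the equation $K(\Psi)=e_0$ forces $\Psi^0=P$. Therefore
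$$e_0\in\operatorname{ran}K\iff\exists G.\ PG=P\,\mathrm{id}\ \wedge\ Ge_0=u .$$
By (4) at $K$, we have $PG=P\,\mathrm{id}$ exactly when $G$ fixes $\operatorname{ran}K$ pointwise. Such a $G$ can send $e_0$ to $u$ exactly when $e_0\notin\operatorname{ran}K$. This is a contradiction. ∎

Thus, beyond third order, injectivity with two premises remains available by Corollary 16, but neither premise can be dropped. The next theorem explains why our error values vary.

**Theorem 20 (Failure of a single error value).** Let $L:E_{\mathbf2}\to E$, and let $D\subseteq E_{\mathbf2}$ contain all definable elements of type $\mathbf 2$. Assume that:

1. $L\Phi=L\Phi'$ and $\Phi\in D$ imply $\Phi=\Phi'$;
2. $(\lambda H.\langle\Phi H,\Phi'H\rangle)\in D$ implies $\Phi\in D$.

Then $L$ is not constant on $E_{\mathbf2}\setminus D$.

*Proof.* Suppose that it is constant there. For $S\in E_{\mathbf1}$, let $L_1S=L(\lambda G.\,S(G0))$. By 1, if $S$ is definable and $L_1S=L_1S'$, then $S=S'$. For $H\in E_{\mathbf1}$ and $i\in\{0,1\}$, put $H^iz=H\langle i,z\rangle$. Every pair of functions arises as $(H^0,H^1)$.

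Define
$$\begin{aligned}
Q(H)&=\langle H^00,\ H^01,\ H^1(H^00),\ H^1(H^01)\rangle,\\
N(G)&=L(G\circ Q),\\
K_x(H)&=\bigl\langle\langle L_1H^0,\,L(H^1\circ N)\rangle,\ \langle x,\,H^0x\rangle,\ 0,\ 1\bigr\rangle,\\
P_x(G)&=L\bigl(\lambda H.\langle G(QH),\,G(K_xH)\rangle\bigr),\\
S(x)&=L(P_x).
\end{aligned}$$
Put $s=L_1S$, $K=K_s$ and $P=P_s$. The elements $Q$, $S$, $s$, $K$ and $P$ are all definable.

The range of $Q$ is $R=\{\langle a,b,c,d\rangle: a\ne b\text{ or }c=d\}$. So $K(H)\notin R$ exactly when $L_1H^0=s$ and $L(H^1\circ N)=H^0s$. The first equation is equivalent to $H^0=S$. Given that, the second is equivalent to $H^1\circ N=P$, by 1. Hence
$$\operatorname{ran}K\not\subseteq R\iff P=F\circ N\text{ for some }F.\tag{5}$$

Suppose that $\operatorname{ran}K\subseteq R$, and let $NG=NG'$. If $G\circ Q$ or $G'\circ Q$ lies in $D$, then $G$ and $G'$ agree on $R$ by 1, so $PG=PG'$. Otherwise, by 2, both $PG$ and $PG'$ are values of $L$ outside $D$, so again $PG=PG'$. Thus $P$ factors through $N$, contradicting (5).

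Suppose instead that $a\in\operatorname{ran}K\setminus R$. Let $G$ differ from the identity exactly at $a$. Then $NG=N\,\mathrm{id}$. But $PG\ne P\,\mathrm{id}$, by 1 applied to the definable function $\lambda H.\langle QH,KH\rangle$. Thus $P$ does not factor through $N$, again contradicting (5). ∎

Assumption 2 is Hybrid's inversion rule for application. Our interpretation satisfies both assumptions, with $D$ given by $\mathsf{abstr}$, by Theorem 15 and Lemma 18(a).

## 9 Conclusion

Over full function spaces with pairing, the injectivity theorem of Martin and Felty extends to third-order binders and no further. The extension retains adequacy and the compositional description of $\mathsf{abstr}$. It cannot retain a single error value.

The closest earlier work is [11, 12], from which we take the interface and the use of error values. Adequacy of second-order Hybrid was established by Crole [5] and Martin [10]. Martin also treats functions of several ground arguments, and Capretta and Felty [4] develop a Hybrid-style construction for many-sorted binding signatures in Coq. Those extensions concern arity and sorts, whereas ours concerns the order of the bound variables. Howe [8] takes a different route, restricting the binder to a type of parametric functions. The injectivity of denotation in (I1) and Corollary 16 follow the pattern of Friedman's completeness theorem [7] and of [3]. The new points here are the exact recognition property (I2), its consequence (I3), and the two impossibility theorems.

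We leave open whether finitely many error values suffice at third order, and whether the second-order binder alone can keep a constant error value in the presence of third-order binders. An Isabelle/HOL formalization also remains to be carried out.
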